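# On the Order of Smoothly Learned Internal Models for Output Regulation over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states an agent needs for robust output regulation when its internal model is computed from the exosystem's matrix. The exosystem has dimension $r$ and consists of harmonic oscillators with at most $m$ distinct frequencies, which may coalesce. For $q$ regulated outputs, Cai's distributed controller uses an internal model of order at most $2mq$, but relies on computing a minimal polynomial, a discontinuous operation. We determine the cost of replacing this operation by a regular one. Suppose that the signals supplied to the compensator have $p\ge1$ derivatives in the frequencies, growing subexponentially in time. Suppose also that regulation is exponential, uniformly in the frequencies and in small changes of the disturbance matrix. Then every smooth, possibly nonlinear, compensator has at least
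$$q\,\min\{r,\ p(2^m-2)+2\}$$
states. Here the agent is detectable, its output matrix has full row rank, and one trajectory with all frequencies equal is bounded and has subexponentially growing linearization. Under standard stabilizability, nonresonance and connectivity assumptions, we attain this bound, up to the states of a plant observer, for uncertain agents on time-varying digraphs.

## I. Introduction

In distributed output regulation, a network of agents tracks or rejects signals produced by an exosystem that only some agents can observe. The centralized problem is governed by the internal model principle [1], [2]. A linear compensator that robustly regulates $q$ outputs contains $q$ copies of the *minimal* polynomial of the exosystem. If this polynomial has degree $k$, the internal model has $kq$ states, however large the exosystem's dimension $r$ may be. The case $r\gg k$ arises, for instance, when many disturbance sources share a few frequencies.

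In a network the exosystem must first be learned. The adaptive distributed observer of [3] passes its matrix $S$ to all agents by consensus. Cai [4] added a compensator that handles uncertain, non-minimum-phase agents on time-varying digraphs; see also [5]. That design retains the order $kq$ by running a second consensus protocol. The informed agents compute the roots of the minimal polynomial, and the others learn these roots while avoiding their own transmission zeros. The minimal polynomial is also the transmitted quantity in [6].

The second protocol may look redundant, since every agent already learns $S$. However, the minimal polynomial is discontinuous in $S$ where eigenvalues coalesce. We ask whether its computation can be replaced by a regular procedure, such as a gain schedule, a gradient flow or a smooth adaptive law, and at what cost in order.

The closest lower bounds known to us concern a known exosystem. Besides [2], Natarajan and Weiss [7] bound the order of smooth nonlinear regulators. In [8], [9], finite-dimensional robust regulation is obstructed by nonlinear or time-varying uncertainty in the plant. On the constructive side, [10]–[12] treat an unknown number of frequencies, in [12] by changing the controller's order online. We know of no earlier result relating the order of a regulator to the regularity of its dependence on $S$.

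This paper gives that relation for harmonic exosystems with at most $m$ distinct frequencies, so that $k\le 2m$. We require exponential regulation with constants that do not deteriorate as frequencies coalesce. Under the rank, boundedness and growth conditions of Section II, the number of states needed per output is:

- $\min\{r,2^m\}$ for Lipschitz dependence on the frequencies;
- $\min\{r,p(2^m-2)+2\}$ for $p$ derivatives;
- $r$ for smooth dependence, as soon as $m\ge2$.

Thus, for smoothly learned internal models, the degree of the *characteristic* polynomial replaces that of the minimal polynomial. The lower bound allows nonlinear compensators, unlimited communication, and estimates that do not converge. Below the stated order, the worst-case error is at least a fixed negative power of the controller's sensitivity. A matching construction uses only consensus on $S$ and on the exosystem's state.

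Section II formulates the problem, and Section III constructs the controller. Section IV states and proves the two bounds. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

Consider agents $i\in\mathcal V=\{1,\dots,N\}$ with dynamics
$$\dot x_i=A_ix_i+B_iu_i+P_iw_0,\qquad z_i=C_ix_i+D_iu_i+Q_iw_0, \tag{1}$$
where $x_i\in\mathbb R^{n_i}$ and $z_i\in\mathbb R^{q_i}$. The exosystem, node $0$, has dimension $r=2h$ and is given by
$$\dot w_0=S(\omega)w_0,\qquad S(\omega)=\operatorname{diag}(\omega_1J,\dots,\omega_hJ),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}. \tag{2}$$
Agent $i$ receives information from node $j$ with a nonnegative, bounded, piecewise continuous weight $a_{ij}(t)$. Write $\iota=\sqrt{-1}$.

Fix a compact set $\Omega\subset(0,\infty)$ with nonempty interior, and an integer $1\le m\le h$. Our assumptions parallel those of [4].

**(A1)** Each $(A_i,B_i)$ is stabilizable.

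**(A2)** Each $(C_i,A_i)$ is detectable.

**(A3)** The vector $\omega$ ranges over the set $\mathcal W_m$ of vectors in $\Omega^h$ with at most $m$ distinct entries.

**(A4)** There are $T_0,\alpha>0$ such that, for every $t$, the edges $(j,i)$ with $\int_t^{t+T_0}a_{ij}\ge\alpha$ contain a spanning tree rooted at $0$.

**(A5)** For every $\lambda\in\Omega$, the matrix $\begin{bmatrix}A_i-\iota\lambda I&B_i\\C_i&D_i\end{bmatrix}$ has rank $n_i+q_i$.

**Controllers.** A controller has two parts. The *generator* supplies agent $i$ with a finite-dimensional signal $v_i(t,\omega)$, piecewise continuous in $t$, which includes an estimate $w_i$ of $w_0$. It may use any computation and communication, but it is not influenced by the agent's plant or by $P_i$. The *compensator* is
$$\dot\xi_i=f_i(\xi_i,e_i,v_i),\qquad u_i=g_i(\xi_i,v_i),\qquad e_i=C_ix_i+D_iu_i+Q_iw_i, \tag{3}$$
with $f_i,g_i$ of class $C^\infty$. Its *order* is $\nu_i=\dim\xi_i$. Generator states are not counted.

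A linear time-varying compensator, such as that of [4], has this form once its matrices are listed in $v_i$. Adaptive parameters driven by $e_i$ belong to $\xi_i$.

**Error and sensitivity.** Fix an agent, an interior point $\lambda_*$ of $\Omega$, and a closed cube $\mathcal U\subset\Omega^h$ centered at $\omega^*=(\lambda_*,\dots,\lambda_*)$. Let $\mathcal B$ be a ball centered at the nominal value $P_i^*$ of $P_i$. Both sets may be arbitrarily small. Fix the initial states, with $w_0(0)=(1,0,\dots,1,0)^\top$, and keep the other plant matrices nominal. For $T\ge1$ define
$$Z(T)=\sup\{|z_i(t)|:\ t\in[T-1,T],\ \omega\in\mathcal W_m\cap\mathcal U,\ P_i\in\mathcal B\}.$$
Set $Z(T)=\infty$ if one of these solutions fails to exist.

The solution for $(\omega^*,P_i^*)$ is the *reference trajectory*. We assume:

**(B)** The signals $x_i,\xi_i,v_i$ are bounded along the reference trajectory.

Let $\Phi(t,\tau)$ be the transition matrix of the $(x_i,\xi_i)$ system linearized along this trajectory.

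For an integer $p\ge1$, let $\|\cdot\|_p$ be the $C^{p-1,1}$ norm on a cube. It is the largest of the sup norms of the derivatives of order less than $p$ and the Lipschitz constants of those of order $p-1$. With this norm taken on $\mathcal U$, the *sensitivity* is
$$\Lambda_p(T)=1+T+\sup_{0\le\tau\le t\le T}\|\Phi(t,\tau)\|+\sup_{0\le t\le T}\|v_i(t,\cdot)\|_p. \tag{4}$$
The controller is *$p$-regular* if (B) holds and $\log\Lambda_p(T)=o(T)$. Some growth must be allowed, since the derivatives of $w_0$ in $\omega$ already grow polynomially.

*Problem.* Find the least order of a $p$-regular controller for which $Z(T)$ decays exponentially.

The answer involves the integers
$$d_j=p(2^j-1)+1,\qquad d=\min\{h,d_{m-1}\}. \tag{5}$$
Note that $d_0=1$ and $d_j=2d_{j-1}+p-1$.

## III. Structure of Distributed Controller

In this section we assume (A1)–(A5) and construct a controller of order $n_i+2dq_i$.

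**Distributed exosystem generator.** We use the generator of [3], [4], restricted to matrices of the form (2):
$$\dot{\hat\omega}_i=\sum_{j=0}^Na_{ij}(t)(\hat\omega_j-\hat\omega_i),\qquad \dot w_i=S(\hat\omega_i)w_i+\sum_{j=0}^Na_{ij}(t)(w_j-w_i). \tag{6}$$
Here $\hat\omega_0=\omega$, and each $\hat\omega_i(0)$ is a point of the box $[0,\max\Omega]^h$ chosen independently of $\omega$.

**Distributed dynamic compensator.** The following polynomial takes the place of the minimal polynomial. All lemmas are proved in the Appendix.

**Lemma 1.** *There is a real monic polynomial $\Psi(\theta;s)$ of degree $d$ in $s$, with coefficients locally $C^{p-1,1}$ in $\theta\in\mathbb R^h$, such that $\Psi(\theta;\theta_l)=0$ for all $l$ whenever $\theta$ has at most $m$ distinct entries.*

The additional roots of $\Psi$ could meet transmission zeros. We therefore impose the internal model through a Youla parameter with fixed poles, a known device in adaptive regulation [13].

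Choose $K_i,L_i$ so that $A_i+B_iK_i$ and $A_i-L_iC_i$ are Hurwitz. Using nominal matrices, set
$$\begin{aligned}
G_i(s)&=D_i+(C_i+D_iK_i)(sI-A_i-B_iK_i)^{-1}B_i,\\
Y_i(s)&=I+(C_i+D_iK_i)(sI-A_i-B_iK_i)^{-1}L_i.
\end{aligned}$$
By (A5), $G_i(\iota\lambda)$ has full row rank for $\lambda$ near $\Omega$, so its pseudoinverse is smooth there. Separating real and imaginary parts and applying a cutoff, we obtain smooth real matrix functions $U^0,U^1$ on $\mathbb R$ such that
$$U^0(\lambda^2)+\iota\lambda U^1(\lambda^2)=-(\iota\lambda+1)^{2d}G_i(\iota\lambda)^\dagger Y_i(\iota\lambda),\qquad\lambda\in\Omega.$$

For any $\omega\in\mathbb R^h$, put $\theta=(\omega_1^2,\dots,\omega_h^2)$. For $b=0,1$, take the Hermite interpolation polynomial of $U^b$ at $\theta_1,\dots,\theta_h$, and let $U^b_\theta$ be its remainder modulo $\Psi(\theta;\cdot)$. Define
$$\Gamma_i(\omega;s)=U^0_\theta(-s^2)+sU^1_\theta(-s^2)=\sum_{a=0}^{2d-1}\Gamma_{i,a}(\omega)s^a.$$
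Divided differences of smooth functions are smooth, so the coefficients $\Gamma_{i,a}$ are locally $C^{p-1,1}$. By Lemma 1, for $\omega\in\mathcal W_m$,
$$Y_i(s)+G_i(s)\Gamma_i(\omega;s)(s+1)^{-2d}=0\quad\text{at } s=\pm\iota\omega_1,\dots,\pm\iota\omega_h. \tag{7}$$

The compensator, again with nominal matrices, is
$$\begin{aligned}
\tilde e_i&=e_i-C_i\hat x_i-D_iu_i, & \dot{\hat x}_i&=A_i\hat x_i+B_iu_i+L_i\tilde e_i,\\
\Big(\frac{d}{dt}+1\Big)^{2d}\eta_i&=\tilde e_i, & u_i&=K_i\hat x_i+\sum_{a=0}^{2d-1}\Gamma_{i,a}(\hat\omega_i)\eta_i^{(a)}.
\end{aligned} \tag{8}$$
This is of the form (3), with state $\xi_i=(\hat x_i,\eta_i,\dots,\eta_i^{(2d-1)})$ and with $v_i$ consisting of $w_i$ and the matrices $\Gamma_{i,a}(\hat\omega_i)$. It remains defined when an estimated frequency crosses a transmission zero.

## IV. Main Results

Our first result is the lower bound.

**Theorem 1.** *Let (A2), (A3) and (B) hold, and let $\operatorname{rank}C_i=q_i$. If the compensator (3) has order $\nu_i<2dq_i$, then there are $c,\gamma>0$ such that*
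$$Z(T)\ge c\,\Lambda_p(T)^{-\gamma}\qquad\text{for all }T\ge1. \tag{9}$$
*Consequently, if the controller is $p$-regular and $Z(T)$ decays exponentially, then*
$$\nu_i\ge q_i\min\{r,\ p(2^m-2)+2\}. \tag{10}$$
*If in addition it is $p$-regular for every $p$, and $m\ge2$, then $\nu_i\ge q_ir$.*

The second result shows that (10) is sharp up to the $n_i$ observer states, which the controller of [4] also contains.

**Theorem 2.** *Let (A1)–(A5) hold. The controller (6), (8) has order*
$$n_i+q_i\min\{r,\ p(2^m-2)+2\}$$
*and is $p$-regular, with $\Lambda_p(T)=O(T^p)$. There are a neighborhood $\mathcal P_i$ of the nominal data $(A_i,B_i,C_i,D_i,P_i,Q_i)$ and constants $c,\beta>0$ such that*
$$|z_i(t)|\le ce^{-\beta t}\Big(|x_i(0)|+|\xi_i(0)|+\max_{0\le j\le N}|w_j(0)|\Big)$$
*for all $\omega\in\mathcal W_m$ and all data in $\mathcal P_i$.*

We make some remarks before the proofs.

*Remark 1.* Theorem 1 assumes nothing about the network, so it applies even if every agent knows $\omega$ and $w_0$ from the start. It uses uncertainty in $P_i$ only. Its rank condition follows from (A5) when $D_i=0$. The bound applies to every class of exosystems containing those of (2) and (A3), whereas we claim sharpness only for the latter.

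*Remark 2.* The second consensus protocol of [4] cannot in general be replaced by scheduling on the learned matrix at the same order. Consider a linear compensator whose matrices are locally $C^{p-1,1}$ functions of $\hat\omega_i$. Suppose that, frozen at any $\omega\in\mathcal W_m$, it is stabilizing and regulates for all $P_i\in\mathcal B$. Apply Theorem 1 to the frozen compensators, with $w_i=w_0$. On a small cube $\mathcal U$ the closed loops are uniformly exponentially stable and have uniformly bounded steady states. Hence $Z$ decays exponentially, $\Lambda_p$ grows polynomially, and (10) follows.

*Remark 3.* Regularity cannot be omitted. As in [4], let the informed agents compute a monic polynomial of degree $m$ whose roots are the distinct $\omega_l^2$, repeating a root if necessary. Transmit its coefficients by a second consensus protocol, and use their estimates in place of $\Psi$. The regulation argument for Theorem 2 then gives uniform exponential convergence at order $n_i+2mq_i$. By Theorem 1, this procedure is not even $1$-regular when $3\le m<h$ and $\operatorname{rank}C_i=q_i$.

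*Remark 4.* Knowing the exact number of frequencies does not help. The proof uses only a small cube on which $z_i$ is continuous in $\omega$, and vectors with exactly $m$ distinct entries are dense in its intersection with $\mathcal W_m$. On the other hand, Theorem 1 does not exclude exponential regulation for each $\omega$ separately, with constants that deteriorate near collisions.

We need two more lemmas. The first says that zeros accumulate when frequencies coalesce. Each unused frequency doubles their multiplicity, and regularity adds $p-1$ more. This repeated passage to limits resembles Glaeser refinement [14]. The additional $p-1$ is obtained by the symmetrization method of Minsky and Papert [15].

**Lemma 2.** *Let $\varphi(\theta,s)$, $\theta\in[-1,1]^h$, be holomorphic in $|s|<2$, with $\|\varphi(\cdot,s)\|_p\le1$ for every such $s$. Let $0<\varepsilon\le1$. Suppose that $|\varphi(\theta,\theta_l)|\le\varepsilon$ for all $l$ whenever $\theta$ has at most $m$ distinct entries. Then*
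$$|\partial_s^a\varphi(0,0)|\le c\,\varepsilon^{\gamma_*},\qquad 0\le a<d,$$
*where $c,\gamma_*>0$ depend only on $h,m,p$.*

For the next lemma and the proof of Theorem 1, drop the agent index and fix $T\ge1$ with $\Lambda=\Lambda_p(T)<\infty$. Write $a\preceq b$ if $a\le c\Lambda^cb$ for a constant $c$ independent of $T$.

Linearizing along the solution for $(\omega,P^*)$, with an additive plant disturbance $\zeta$, gives
$$\dot{\bar x}=A\bar x+BH(t)\bar\xi+\zeta,\qquad \dot{\bar\xi}=E(t)\bar\xi+F(t)y,\qquad y=C\bar x+DH(t)\bar\xi. \tag{11}$$
Here $E=\partial_\xi f$, $F=\partial_ef$ and $H=\partial_\xi g$. The output $y$ is the variation of both $e$ and $z$. Write $y=\mathcal T_\omega\zeta$ for the response from zero initial state, extended linearly to complex inputs.

**Lemma 3.** *Under (B), for every sufficiently small constant $c_0>0$, independent of $T$, the following hold with $\rho=c_0\Lambda^{-5}$. For $|\omega-\omega^*|_\infty\le\rho$ and $\|P-P^*\|\le\rho$, the solutions exist on $[0,T]$, depend continuously on $(\omega,P)$, and satisfy $\|\partial_P^2z(t)\|\preceq1$. The matrices $E,F,H$ are bounded independently of $T$. On this cube of frequencies,*
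$$\|\omega\mapsto(\mathcal T_\omega\zeta)(t)\|_p\preceq\sup_{[0,T]}|\zeta|,\qquad 0\le t\le T.$$

*Proof of Theorem 1.* We may assume $Z(T)<1$. Fix $\varepsilon\in(Z(T),1)$. Choose $c_0$ so that $\rho T\le1$ and the parameter ranges of Lemma 3 lie in $\mathcal U$ and $\mathcal B$. Let $|\cdot|_T$ denote the sup norm on $[T-1,T]$.

*Step 1: the linearization almost rejects every frequency of the exosystem.* Let $\omega\in\mathcal W_m$ with $|\omega-\omega^*|_\infty\le\rho$, and let $\Delta$ be a matrix of the size of $P$ with norm one. The derivative of $z$ with respect to $P$ in the direction $\Delta$ is $\mathcal T_\omega(\Delta w_0)$. Compare the solutions for $P^*$ and $P^*+\sigma\Delta$, where $\sigma=\rho\sqrt\varepsilon$. Both have $|z|_T\le\varepsilon$, so Taylor's formula and Lemma 3 give
$$|\mathcal T_\omega(\Delta w_0)|_T\preceq\varepsilon/\sigma+\sigma\preceq\sqrt\varepsilon.$$
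The entries of $w_0(\tau)$ are $\cos\omega_l\tau$ and $-\sin\omega_l\tau$. Hence, for each coordinate vector $b\in\mathbb R^n$ and each $l$,
$$|\mathcal T_\omega(be^{\iota\omega_l\tau})|_T\preceq\sqrt\varepsilon. \tag{12}$$

*Step 2: at $\omega^*$ it almost rejects polynomially modulated sinusoids.* Fix $t\in[T-1,T]$ and $b$. Let $\varphi(\theta,s)$ be any component of
$$\mathcal T_{\omega^*+\rho\theta}\big(be^{\iota(\lambda_*+\rho s)\tau}\big)(t).$$
This function is holomorphic in $s$. For $|s|<2$ the input is bounded by $e^2$ on $[0,T]$, so Lemma 3 gives $\|\varphi(\cdot,s)\|_p\preceq1$. By (12), $|\varphi(\theta,\theta_l)|\preceq\sqrt\varepsilon$ whenever $\theta$ has at most $m$ distinct entries.

Dividing $\varphi$ by a suitable $c\Lambda^c$ and applying Lemma 2, we obtain $|\partial_s^a\varphi(0,0)|\preceq\varepsilon^{\gamma_*/2}$ for $a<d$. Each derivative in $s$ multiplies the input by $\iota\rho\tau$, and $\rho^{-1}\preceq1$. Therefore
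$$|\mathcal T_{\omega^*}(b\tau^ae^{\iota\lambda_*\tau})|_T\preceq\varepsilon^{\gamma_*/2},\qquad a<d.$$

Let $\mathcal X$ be the real span of $\tau^a\cos\lambda_*\tau$ and $\tau^a\sin\lambda_*\tau$ for $a<d$. It has dimension $2d$ and is invariant under time shifts. The coefficients of $\zeta\in\mathcal X^n$ in this basis are $O(T^{d-1}|\zeta|_T)$. Thus
$$|\mathcal T_{\omega^*}\zeta|_T\preceq\varepsilon^{\gamma_*/2}|\zeta|_T,\qquad\zeta\in\mathcal X^n. \tag{13}$$

*Step 3: a space of $2dq$ such disturbances requires control action.* Let $\mathcal K$ be the subspace of those $\zeta\in\mathcal X^n$ for which $\dot x=Ax+\zeta$ has a solution with $Cx\equiv0$.

Such a solution is an exponential polynomial, and its part with exponents $\pm\iota\lambda_*$ satisfies the same two equations. If that part had polynomial degree at least $d$, its leading coefficient would lie in $\ker(A-\iota\lambda_*I)\cap\ker C$, contrary to (A2). It therefore belongs to $\mathcal X\otimes\ker C$. Since it determines $\zeta$, we have $\dim\mathcal K\le2d(n-q)$.

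Choose a subspace $\mathcal Y\subset\mathcal X^n$ of dimension $2dq$ with $\mathcal Y\cap\mathcal K=\{0\}$. Define
$$\|\zeta\|_{\mathcal Y}=\min_{\dot x=Ax+\zeta}\ \max_{0\le\tau\le1}|Cx(\tau)|.$$
The minimum is attained, since it is a distance to a finite-dimensional space. By analyticity it vanishes only on $\mathcal K$, so it is a norm on $\mathcal Y$. Neither $\mathcal Y$ nor this norm depends on $T$.

*Step 4: the compensator cannot distinguish all of them from zero.* Apply the input $\zeta(\tau-T+1)$, $\zeta\in\mathcal Y$, to (11) at $\omega^*$. The map $\zeta\mapsto\bar\xi(T-1)$ is linear. Since $\nu<2dq$, it vanishes on some $\zeta$ with $\|\zeta\|_{\mathcal Y}=1$.

For this input, the second equation of (11) and the bounds on $E,F$ give $|\bar\xi|_T=O(|y|_T)$. On $[T-1,T]$, the state $\bar x$ then differs by $O(|y|_T)$ from a solution of the plant equation with the same disturbance and no control. Also $C\bar x=y-DH\bar\xi=O(|y|_T)$. By the definition of the norm, $1=O(|y|_T)$, with a constant independent of $T$.

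Together with (13), this gives $1\preceq\varepsilon^{\gamma_*/2}$. Letting $\varepsilon$ decrease to $Z(T)$ proves (9).

If $\log\Lambda_p(T)=o(T)$, then (9) is incompatible with exponential decay, which proves (10). For $m\ge2$ and large $p$, the minimum in (10) equals $r$. $\square$

*Proof of Theorem 2.* We use Moreau's theorem [16]: for bounded, piecewise continuous, nonnegative weights satisfying (A4), the system $\dot s_i=\sum_ja_{ij}(t)(s_j-s_i)$, with $s_0=0$, is uniformly exponentially stable.

It follows that $\hat\omega_i\to\omega$ exponentially, uniformly in $\omega$. Moreover, $\hat\omega_i$ stays in its initial box and is an affine function of $\omega$ with coefficient in $[0,1]$.

Every $S(\hat\omega_j)$ is skew-symmetric, so $\max_{0\le j\le N}|w_j|$ is nonincreasing. The variables $e^{-S(\omega)t}(w_i-w_0)$ obey the consensus equation with the additional input $e^{-S(\omega)t}S(\hat\omega_i-\omega)w_i$. Hence $w_i-w_0$ decays exponentially, uniformly in $\omega$ and in proportion to $\max_j|w_j(0)|$.

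Now drop the agent index. Let $\mu=(x,\xi)$, and let $M(\hat\omega)$ be its closed-loop matrix. For nominal data, $M$ is block triangular in the coordinates
$$x-\hat x,\qquad(\eta,\dots,\eta^{(2d-1)}),\qquad\hat x.$$
The diagonal blocks are $A-LC$, a block companion matrix of $(s+1)^{2d}$, and $A+BK$. They are constant and Hurwitz, and the other blocks are bounded on the box. A suitably weighted sum of quadratic Lyapunov functions for the diagonal blocks is therefore a common strict Lyapunov function for all $M(\hat\omega)$. It remains one for plant data in a small bounded neighborhood $\mathcal P_i$.

For such data, the loop frozen at $\hat\omega=\omega$, $w_i=w_0$ has a steady state $\mu=Xw_0$, with $X$ uniformly bounded. Whatever the true plant is, (8) shows that the complex amplitudes of $e$ and $\tilde e$ at $s=\pm\iota\omega_l$ are related by
$$e=\big[Y(s)+G(s)\Gamma(\omega;s)(s+1)^{-2d}\big]\tilde e.$$
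By (7), $z=e=0$ in this steady state.

In the actual loop, $\mu-Xw_0$ obeys the uniformly exponentially stable system with matrix $M(\hat\omega(t))$. Its inputs are $(M(\hat\omega)-M(\omega))Xw_0$ and a bounded multiple of $w_i-w_0$. Both decay exponentially, because $\Gamma$ is Lipschitz on the box. The matrix mapping $\mu$ to $z$ is also Lipschitz in $\hat\omega$, and the estimate for $z$ follows.

These arguments also give (B) and a uniform bound on $\Phi$. The norms $\|\Gamma_a(\hat\omega_i(t,\cdot))\|_p$ are bounded, because $\hat\omega_i$ is affine in $\omega$ with bounded coefficients. Finally, a derivative of order $a$ of $(w_0,\dots,w_N)$ in $\omega$ satisfies the same nonexpansive equation, forced by bounded multiples of derivatives of order $a-1$. By induction it is $O((1+t)^a)$. Thus $\Lambda_p(T)=O(T^p)$. $\square$

## V. Example

For Lipschitz dependence, the first extra states appear at $m=3$, $h=4$. Let $\theta=(a,a,c,c)$ with $a<c$. A polynomial vanishing on the entries of $(a,a+\delta,c,c)$ acquires a double root at $a$ as $\delta\to0$. Splitting the other pair forces a double root at $c$. A continuous monic annihilating polynomial must therefore have degree at least four, although there are never more than three distinct entries.

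Degree four suffices for continuity on this set. For entries with values $a\le b\le c$, take
$$(s-a)(s-b)\big(s-(a+c-b)\big)(s-c),$$
which is the same polynomial at $b=a$ and at $b=c$. If a fourth value is allowed and $h$ is large enough, each double root can itself be split, and the required degree doubles again.

Now take an agent from the example of [4]:
$$A=\begin{bmatrix}0&1.6\\-1.6&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad D=0.$$
It is controllable and observable and has no transmission zeros. For $r\ge2046$, the table compares the classical order $2m$ with the lower bound (10).

| $m$ | classical | $p=1$ | $p=2$ | all $p$ |
|---|---|---|---|---|
| 2 | 4 | 4 | 6 | $r$ |
| 3 | 6 | 8 | 14 | $r$ |
| 5 | 10 | 32 | 62 | $r$ |
| 10 | 20 | 1024 | 2046 | $r$ |

Each entry is attained with two additional observer states, by Theorem 2 and Remark 3. For the last column one takes $\Psi=\prod_l(s-\theta_l)$, which is smooth.

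## VI. Conclusions

For harmonic exosystems whose frequencies may coalesce, we have determined, up to a plant observer, the least order of a $p$-regular controller achieving uniform exponential regulation. The economy of the minimal polynomial in [4] depends on an irregular computation. With Lipschitz dependence on the frequencies, the order is exponential in their number until it reaches the exosystem's dimension. With smooth dependence, two frequencies already force the full dimension. Sharp upper bounds for exosystems with Jordan blocks are not addressed here.

## Appendix

*Proof of Lemma 1.* If $d=h$, take $\prod_l(s-\theta_l)$. Assume therefore that $d=d_{m-1}$. All estimates below are coefficientwise and uniform on bounded sets of $\theta$.

Let $\pi$ be a partition of $\{1,\dots,h\}$ into $j\le m$ blocks. Let $\mathcal L_\pi$ be the subspace of vectors that are constant on each block, and let $\delta_\pi(\theta)$ be the Euclidean distance to it. With $\bar\theta_I$ the mean of $\theta$ on a block $I$, put
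$$W_\pi(\theta;s)=\prod_{I\in\pi}(s-\bar\theta_I)^{d_{m-j}}.$$
Its degree is $jd_{m-j}\le2^{j-1}d_{m-j}\le d$. We construct monic polynomials $\Psi_j$ of degree $d$, locally $C^{p-1,1}$ in $\theta$, such that
$$\Psi_j\bmod W_\pi=O(\delta_\pi^p)\quad\text{for every partition }\pi\text{ with }j\text{ blocks}. \tag{14}$$
A vector with at most $m$ distinct entries lies in some $\mathcal L_\pi$ with $m$ blocks, so $\Psi=\Psi_m$ will have the required roots. For $j=1$, take $W_\pi$ itself.

Suppose that $\Psi_j$ is given, with $j<m$. Let $\pi$ have $j+1$ blocks, and let $\pi'$ range over the partitions obtained by merging two of them. Put
$$R_\pi=\Psi_j\bmod W_\pi,\qquad g_\pi=\min_{\pi'}\delta_{\pi'}.$$
Since $W_\pi$ is monic, $R_\pi$ is locally $C^{p-1,1}$. We claim that
$$R_\pi=O(g_\pi^p). \tag{15}$$

To see this, let $b=d_{m-j-1}$. Let $c_1,c_2$ be the means of the two blocks merged in $\pi'$, and $c$ the mean of their union. Divide $(s-c)^{2b+p-1}$ by $(s-c_1)^b(s-c_2)^b$. In powers of $s-c$, each coefficient of the remainder is a homogeneous polynomial of degree at least $p$ in $c_1-c$ and $c_2-c$. Both differences are $O(\delta_{\pi'})$. The other factors of $W_{\pi'}$ are divisible by the corresponding factors of $W_\pi$, so $W_{\pi'}\bmod W_\pi=O(\delta_{\pi'}^p)$. Combining this with (14) for $\pi'$ proves (15).

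Choose a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a large constant $\kappa$, define on $\{g_\pi>0\}$
$$\chi_\pi=\chi\Big(\kappa\sum_{\pi'}\delta_\pi^2/\delta_{\pi'}^2\Big).$$
Since $\mathcal L_{\pi'}\subset\mathcal L_\pi$, each quotient is a smooth homogeneous function of degree zero of the component of $\theta$ orthogonal to $\mathcal L_{\pi'}$. Thus the derivatives of $\chi_\pi$ of order $a$ are $O(g_\pi^{-a})$.

By (15), all derivatives of $R_\pi$ of order less than $p$ vanish on $\{g_\pi=0\}$. Its derivatives of order $a\le p$ are therefore $O(g_\pi^{p-a})$, almost everywhere when $a=p$. Leibniz's rule gives the same bounds for $\chi_\pi R_\pi$, so its extension by zero is locally $C^{p-1,1}$. Define
$$\Psi_{j+1}=\Psi_j-\sum_{|\pi|=j+1}\chi_\pi R_\pi.$$
This is monic of degree $d$. For a partition $\sigma$ with $j+1$ blocks, its remainder modulo $W_\sigma$ is
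$$(1-\chi_\sigma)R_\sigma-\sum_{\pi\ne\sigma}\chi_\pi R_\pi. \tag{16}$$

Where $\chi_\sigma\ne1$, we have $g_\sigma=O(\delta_\sigma)$. For $\pi\ne\sigma$, the subspace $\mathcal L_\pi\cap\mathcal L_\sigma$ lies in some $\mathcal L_{\pi'}$, so $g_\pi\le c'(\delta_\pi+\delta_\sigma)$ with $c'$ independent of $\kappa$. Where $\chi_\pi\ne0$, we also have $\delta_\pi\le\sqrt{2/\kappa}\,g_\pi$. For large $\kappa$ these inequalities give $g_\pi=O(\delta_\sigma)$. By (15), every term of (16) is $O(\delta_\sigma^p)$, which completes the induction. $\square$

*Proof of Lemma 2.* We prove the following for $j=0,\dots,m-1$, with $\gamma_0=1$ and $\gamma_j=\gamma_{j-1}/d_j$. Suppose that $|\theta|_\infty\le2^{-j}$, that $\theta$ has at most $m-j$ distinct entries, and that $I_0=\{l:\theta_l=c\}$ is nonempty. Then
$$\partial_s^a\varphi(\theta,c)=O(\varepsilon^{\gamma_j})\qquad\text{for }a<b:=\min\{|I_0|,d_j\}. \tag{17}$$
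The lemma is the case $j=m-1$, $\theta=0$. If $j=0$ or $b=1$, then (17) follows from the hypothesis.

Otherwise, since $2\le b\le2d_{j-1}+p-1$, we can write
$$b=b_0+b_1+\ell,\qquad1\le b_0,b_1\le d_{j-1},\qquad0\le\ell\le p-1.$$
Put $\eta=\varepsilon^{\gamma_{j-1}}$ and $\delta_0=2^{-j}\eta^{1/b}$, and let $\delta\in[\delta_0/2,\delta_0]$. For $\kappa=b_1,\dots,b_1+\ell$, let $\psi_\kappa(s)$ be the average of $\varphi(\theta+\delta\mathbf1_I,c+s)$ over all $I\subset I_0$ with $|I|=\kappa$. Here $\mathbf 1_I$ is the indicator vector of $I$.

Each $\theta+\delta\mathbf1_I$ has norm at most $2^{-j+1}$ and at most $m-j+1$ distinct entries. It takes the value $c$ at least $b_0$ times and the value $c+\delta$ at least $b_1$ times. By induction,
$$\psi_\kappa^{(a)}(0)=O(\eta)\quad(a<b_0),\qquad\psi_\kappa^{(a)}(\delta)=O(\eta)\quad(a<b_1). \tag{18}$$

Next expand $\varphi$ in its first argument to degree $\ell$, with remainder $O(\delta^{\ell+1})$. A monomial in the entries of $\mathbf1_I$ that involves $a$ distinct indices of $I_0$ has average $\binom\kappa a/\binom{|I_0|}a$. This is a polynomial of degree $a$ in $\kappa$, and it vanishes at $\kappa=0$ when $a\ge1$.

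Let $\alpha_\kappa$ be the Lagrange weights that evaluate a polynomial of degree at most $\ell$ at $0$ from its values at $b_1,\dots,b_1+\ell$. They cancel all nonconstant Taylor terms, so
$$\sum_\kappa\alpha_\kappa\psi_\kappa(s)=\varphi(\theta,c+s)+O(\delta^{\ell+1}),\qquad|s|\le1. \tag{19}$$

Let $u=b_0+b_1-1$. Take a divided difference of (19) with at most $b_0$ nodes at $0$ and at most $b_1$ nodes at $\delta$. By (18), the left side gives $O(\eta\delta^{-u})=O(\delta_0^{\ell+1})$. Since $\delta\le1/2$, Cauchy's formula gives the same bound for the remainder. Thus every such divided difference of
$$\varphi(\theta,c+s)=\sum_{a\ge0}\varphi_as^a$$
is $O(\delta_0^{\ell+1})$. Cauchy's estimate also gives $|\varphi_a|\le1$.

A divided difference of order $a<u$ equals $\varphi_a+O(\delta)$, so $\varphi_a=O(\delta_0)$ for $a<u$. The divided difference on all $b_0+b_1$ nodes equals
$$\sum_{a=0}^{\ell}\binom{a+b_1-1}{a}\varphi_{u+a}\delta^a+O(\delta^{\ell+1}).$$
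The displayed polynomial in $\delta$ is therefore $O(\delta_0^{\ell+1})$ throughout $[\delta_0/2,\delta_0]$. Rescaling this interval to $[1/2,1]$ and using equivalence of norms on polynomials of degree at most $\ell$, we get
$$\varphi_{u+a}=O(\delta_0^{\ell+1-a})=O(\delta_0),\qquad 0\le a\le\ell.$$
Since $u+\ell=b-1$ and $\delta_0\le\varepsilon^{\gamma_j}$, this proves (17). $\square$

*Proof of Lemma 3.* Let $\tilde\mu$ be the deviation of $(x,\xi)$ from the reference trajectory, and let $M(t)$ be the Jacobian along that trajectory. For the stated parameters and $t\le T$, both $v$ and $Pw_0$ differ from their reference values by $O(\Lambda\rho)$.

As long as $|\tilde\mu|\le1$, assumption (B) keeps the arguments of $f,g$ in a compact set independent of $T$. Hence
$$\dot{\tilde\mu}=M(t)\tilde\mu+O(|\tilde\mu|^2+\Lambda\rho),\qquad\tilde\mu(0)=0.$$
Since $\|\Phi\|\le\Lambda$ and $T\le\Lambda$, variation of constants gives
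$$|\tilde\mu(t)|\le c\Lambda^2\Big(\sup_{[0,t]}|\tilde\mu|^2+\Lambda\rho\Big).$$
For small $c_0$, the right side is strictly less than $2c\Lambda^3\rho$ whenever $\sup_{[0,t]}|\tilde\mu|\le2c\Lambda^3\rho$. By continuation, the solution exists on $[0,T]$ and $|\tilde\mu|\le2cc_0\Lambda^{-2}<1$. This bounds $E,F,H$ independently of $T$.

The Jacobian along any of these solutions, or averaged between two of them, differs from $M(t)$ by $O(c_0\Lambda^{-2})$. By Grönwall's inequality, its transition matrix on $[0,T]$ has norm at most $\Lambda e^{O(c_0)}\le2\Lambda$.

Differentiate the closed-loop equation up to $p-1$ times in $\omega$, and take one further difference quotient. Each resulting quantity solves a linear equation with such a transition matrix and zero initial value. Its input is bounded by a fixed polynomial in $\Lambda$ and the quantities of lower order. Since solving the equation multiplies a bound by at most $2\Lambda T$, induction shows that the solution has $C^{p-1,1}$ norm $\preceq1$ in $\omega$. The same then holds for $E,F,H$.

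Applying this argument to two differentiations in $P$ gives $\|\partial_P^2z\|\preceq1$. Applying it to the linear system (11) gives the bound for $\mathcal T_\omega\zeta$. $\square$
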